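\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\FF}{{\cal F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exmpl}{Example}[section]
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}

\title{Bennett's inequality for monotone and subadditive functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talagrand (1994) proved that a monotone subadditive function $Z$ of an independent sample has an
upper tail of Bennett type, with an unspecified constant in the exponent. Here we find the exact
inequality. If each observation contributes at most $1$, then
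$\log Ee^{\lambda Z}\le EZ\cdot\max\{e^\lambda-1,\,2\lambda,\,\lambda/2\}$, and this is optimal for
every real $\lambda$. At integers above $3.52\,EZ$ or below $0.2\,EZ$, the tails of $Z$ are at most a
constant times those of a Poisson variable with the same mean. The method also gives the optimal tail
exponents for arbitrary monotone set functions with bounded increments, in terms of the growth of the
mean with the sampling rate. We treat the whole scale between subadditive and fractionally
subadditive functions, deduce bounds for Bennett-Orlicz norms and maxima, and show that the Poisson
upper tail bound survives, after a shift, under negative correlation.
\end{abstract}

\tableofcontents

\section{Subadditive functions and Poisson tails}
\label{sec:intro}

Let $X_1,\ldots,X_n$ be independent random elements of arbitrary measurable spaces. For each
$I\subset[n]\equiv\{1,\ldots,n\}$ let $\theta(x_I)$ be a measurable real function of
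$x_I\equiv(x_i)_{i\in I}$; its form may depend on $I$. Put $Z\equiv\theta(X_{[n]})$ and $m\equiv EZ$.
We always assume that
\begin{equation}
0\le\theta(x_{I\cup\{i\}})-\theta(x_I)\le1 \qquad\mbox{for all }x,\ I,\ i .
\label{Mon}
\end{equation}
For an integer $q\ge2$ we call $\theta$ {\sl subadditive of order} $q$ if, in addition,
$\theta(x_\emptyset)=0$ and
\begin{equation}
\sum_{l=1}^q\big\{\theta(x_I)-\theta(x_{I\setminus I_l})\big\}\le\theta(x_I)
\qquad\mbox{for all disjoint } I_1,\ldots,I_q\subset I .
\label{Sub}
\end{equation}
Functions of an independent random subset of $[n]$ are included: take the $X_i$ to be Bernoulli and
$\theta(x_I)=\theta(\{i\in I:x_i=1\})$.

Order $2$ is ordinary subadditivity, $\theta(x_{I\cup J})\le\theta(x_I)+\theta(x_J)$. Examples are the
chromatic number of a random induced subgraph, the number of bins needed to pack random items, and the
number of sets from a given family needed to cover a sample. The condition becomes stronger as $q$
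grows. Suprema of sums of $[0,1]$-valued terms, the {\sl fractionally subadditive} functions, have
every order. The $q$-partitioning functions of \citet{BW23} with increments at most $1$ have order $q$.

Write
\[
h(x)\equiv x(\log x-1)+1,\qquad h_2(x)\equiv h(1+x).
\]
When $Z$ is a sum of $[0,1]$-valued terms, the classical bound of the type of \citet{Be62} is
\begin{equation}
P(Z\ge xm)\le e^{-mh(x)}\ \ (x\ge1),\qquad P(Z\le xm)\le e^{-mh(x)}\ \ (0\le x\le1).
\label{Classical}
\end{equation}
\citet{BLM00} extended (\ref{Classical}) to self-bounding functions, and hence to fractionally
subadditive ones. It is false for subadditive functions, for which $Z/m$ need not be close to $1$ even
when $m$ is large; see \citet{Vo10}, Section 4. What is known for them comes from the control by
several points of \citet{Ta89,Ta95a}. The following form is from \citet{Ta94}, Proposition 6.5, as
stated by \citet{We17}, Section 5, who rewrites it in terms of $h_2$.

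\begin{prop}[Talagrand]
\label{prop:Tal}
Let the $X_i$ be i.i.d.\ with a non-atomic law, and let $Z=\theta(\{X_1,\ldots,X_n\})$ for a monotone
subadditive set function with $\theta(C)\le|C|$. For a universal constant $K$,
\begin{equation}
P(Z\ge z)\le\exp\Big(-\frac zK\log\frac{ez}{Km}\Big)\qquad\mbox{whenever } z\ge Km .
\label{Tal}
\end{equation}
\end{prop}

Our goal is to determine exactly how much of (\ref{Classical}) holds for subadditive functions. It
turns out to hold without any change for $x\ge3.5128\ldots$ and for $x\le0.2031\ldots$. The best
exponent is $0$ for $1/2\le x\le2$, and it is linear in $x$ on the two remaining intervals.

Section~\ref{sec:monotone} develops the method and uses it to find the optimal exponents for all set
functions satisfying (\ref{Mon}). Section~\ref{sec:sub} solves the subadditive problem for every order
$q$, and shows that the best $K$ in (\ref{Tal}) is $2.7959\ldots$. Section~\ref{sec:Poisson} goes beyond
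the exponent to bounds that are exact up to a constant factor. Section~\ref{sec:neg} removes
independence, and Section~\ref{sec:comp} contains comparisons with earlier work.

\section{Compensated sums and monotone functions}
\label{sec:monotone}

Let $\FF_i\equiv\sigma(X_1,\ldots,X_i)$. For $r>0$, an {\sl $r$-compensated sum} is a random variable
\[
S=\sum_{i=1}^n(\phi_i-r\overline\phi_i),\qquad \overline\phi_i\equiv E(\phi_i\,|\,\FF_{i-1}),
\]
in which each $\phi_i$ is $\FF_i$-measurable with values in $[0,1]$. We shall bound $Z$ by such a sum
for several values of $r$, with different $\phi_i$ each time, and then use these bounds together. For
$L=1$ the next lemma is the usual exponential supermartingale; see \citet{Fr73}.

\begin{lem}
\label{lem:Exp}
Let $S_l$ be an $r_l$-compensated sum and let $c_l\in\RR$, for $1\le l\le L$. Suppose that
\begin{equation}
\exp\Big(\sum_{l\in B}c_l\Big)-1\le\sum_{l\in B}c_lr_l\qquad\mbox{for all } B\subset[L],
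\label{Corners}
\end{equation}
or, equivalently, that
\begin{equation}
\sum_{l=1}^L\big(c_l(u-r_l)\big)_+\le h(u)\qquad\mbox{for all } u>0 .
\label{Hinges}
\end{equation}
Then $E\exp(\sum_lc_lS_l)\le1$.
\end{lem}

\begin{pf}
The left side of (\ref{Hinges}) equals $\max_B\sum_{l\in B}c_l(u-r_l)$, and
$\sup_{u>0}\{cu-h(u)\}=e^c-1$. This gives the equivalence. By (\ref{Corners}), the inequality
$\exp(\sum_lc_ly_l)\le1+\sum_lc_lr_ly_l$ holds at the vertices of $[0,1]^L$. By convexity it holds on
the whole cube. Hence
\[
E\Big\{\exp\Big(\sum_lc_l\phi_{l,i}\Big)\,\Big|\,\FF_{i-1}\Big\}
\le1+\sum_lc_lr_l\overline\phi_{l,i}\le\exp\Big(\sum_lc_lr_l\overline\phi_{l,i}\Big),
\]
and the claim follows by successive conditioning.
\end{pf}

In the rest of this section $\theta$ is any real function on the subsets of $[n]$ that satisfies
(\ref{Mon}). The random set $X$ contains each $i$ independently with probability $p_i>0$, and
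$Z=\theta(X)$. Define $X^{(r)}$ in the same way with probabilities $\min\{rp_i,1\}$, and let
\[
g(r)\equiv E\theta(X^{(r)}),\qquad r\ge0 .
\]
This function is continuous and nondecreasing, and $g(1)=m$. With $U^+\equiv(1,\infty)$ and
$U^-\equiv(0,1)$, put
\[
H^\pm(g,z)\equiv\inf\Big\{\int_{U^\pm}D(r)\frac{dr}r:\ D\mbox{ is convex and }
D\ge\big(\pm(z-g)\big)_+\mbox{ on }U^\pm\Big\}.
\]

\begin{thm}
\label{thm:Monotone}
(i) For every real $z$,
\[
P(Z\ge z)\le e^{-H^+(g,z)},\qquad P(Z\le z)\le e^{-H^-(g,z)} .
\]
(ii) Let $g_0$ be any nondecreasing real function on $[0,\infty)$. If $g_0(R)\ge z$ for some
$R\in U^+$, then
\[
\lim_{N\to\infty}\frac1N\log\sup\big\{P(Z\ge Nz):\ g\le Ng_0\mbox{ on }U^+\big\}=-H^+(g_0,z).
\]
If $g_0(R)\le z$ for some $R\in U^-$, then
\[
\lim_{N\to\infty}\frac1N\log\sup\big\{P(Z\le Nz):\ g\ge Ng_0\mbox{ on }U^-\big\}=-H^-(g_0,z).
\]
The suprema are over all $n$, $p_1,\ldots,p_n$ and $\theta$.
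\end{thm}

\begin{pf}
Let $\sigma=+1$ for the upper tail and $\sigma=-1$ for the lower tail, and write $U$ and $H$ for the
corresponding interval and exponent. A {\sl hinge sum} is a finite sum
$D(r)=\sum_b\mu_b(\sigma(u_b-r))_+$ with $\mu_b>0$ and $u_b$ in the closure of $U$. Direct integration
gives
\begin{equation}
\int_UD(r)\frac{dr}r=\sum_b\mu_bh(u_b).
\label{HingeCost}
\end{equation}

(i) We first show that for each $r\in U$ there is an $r$-compensated sum $S$ with
\begin{equation}
\sigma S\ge\sigma(Z-g(r)).
\label{Rep0}
\end{equation}
Let $F$ be the multilinear extension of $\theta$, let $X_i$ be the indicator of $i\in X$, and let
$p_i'\equiv\min\{rp_i,1\}$. The variables $V_i\equiv F(X_1,\ldots,X_i,p'_{i+1},\ldots,p_n')$ satisfy
$V_0=g(r)$, $V_n=Z$ and $V_i-V_{i-1}=(X_i-p_i')d_i$, where $d_i\in[0,1]$ is $\FF_{i-1}$-measurable. If
$rp_i\le1$, this increment equals $\phi_i-r\overline\phi_i$ with $\phi_i\equiv d_iX_i$. If $rp_i>1$,
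which happens only for $\sigma=+1$, the increment is at most $0$ and we take $\phi_i\equiv0$. This
proves (\ref{Rep0}).

Let $\pi\equiv P(\sigma(Z-z)\ge0)$; we may assume that $\pi>0$. Fix $r_1,\ldots,r_L\in U$. For
$y\in\RR^L$ let $\Phi(y)$ be the infimum of (\ref{HingeCost}) over all hinge sums with $D(r_l)\ge y_l$
for each $l$. Then $\Phi$ is finite, subadditive and positively homogeneous. Thus for
$y_l\equiv\sigma(z-g(r_l))$ there is a vector $a$ with
\[
a\cdot y=\Phi(y),\qquad a\cdot y'\le\Phi(y')\quad\mbox{for all }y'\in\RR^L .
\]
Taking $y'$ to be minus a coordinate vector shows that each $a_l\ge0$. Taking
$y_l'=(\sigma(u-r_l))_+$ shows that the numbers $c_l\equiv\sigma a_l$ satisfy (\ref{Hinges}) for
$u\in U$. For other $u$ the left side of (\ref{Hinges}) vanishes. On the event
$\{\sigma(Z-z)\ge0\}$, (\ref{Rep0}) gives $\sum_lc_lS_l\ge a\cdot y$. By Lemma~\ref{lem:Exp} and
Markov's inequality, $\Phi(y)\le\log(1/\pi)$.

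Apply this to an increasing sequence of finite sets whose union is dense in $U$. We obtain hinge sums
$D_j$ with $\int_UD_j\,dr/r\le\log(1/\pi)+1/j$ and with $D_j\ge\sigma(z-g)$ on the $j$th set. Since
$D_j$ is monotone, $D_j(r)|\log r|\le\int_UD_j(s)\,ds/s$. So the convex functions $D_j$ are locally
uniformly bounded, and a subsequence converges on $U$ to a convex function $D\ge0$. By continuity
$D\ge\sigma(z-g)$ on $U$. By Fatou's lemma $H(g,z)\le\int_UD\,dr/r\le\log(1/\pi)$.

(ii) The upper bounds follow from (i), since $H(g,Nz)\ge H(Ng_0,Nz)=NH(g_0,z)$.

For the lower bounds we first check that hinge sums suffice in the definition of $H(g_0,z)$. Let
$\sigma=+1$ and let $D$ be a competitor with finite integral, so that $D$ decreases to $0$. Interpolate
$D$ linearly on a fine grid of $[1+\eta,R]$, prolong the two end pieces, and take the positive part.
The result is a hinge sum. It is at least $D$ and uniformly close to $D$ on $[1+\eta,R]$, and it is at
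most $D$ elsewhere. Adding $|z-g_0(1)|(1+2\eta-r)_+/\eta$, whose integral is $O(\eta)$, makes it a
majorant of $z-g_0$ on all of $U$. For $\sigma=-1$ we have $D(0+)=0$, and the same construction works
on $[R,1-\eta]$.

So let $D\ge\sigma(z-g_0)$ be a hinge sum. Take disjoint blocks $A_b$ of $n'$ points each, give the
points of $A_b$ probability $N\mu_b/n'$, and put
\[
\theta(C)\equiv Nz-\sigma\sum_b\big(\sigma(N\mu_bu_b-|C\cap A_b|)\big)_+ .
\]
This function satisfies (\ref{Mon}). By Jensen's inequality $\sigma(Nz-g)\ge ND$ on $U$, and so
$\sigma g\le\sigma Ng_0$ there. We have $Z=Nz$ as soon as $\sigma(|X\cap A_b|-N\mu_bu_b)\ge0$ for every
$b$. As $n'\to\infty$ the probability of this event tends to a product of Poisson tail probabilities.
By Stirling's formula the product is $\exp(-N\sum_b\mu_bh(u_b)-o(N))$. Now use (\ref{HingeCost}).
\end{pf}

\begin{exmpl}
\label{ex:Power}
Suppose that $m,\alpha>0$ and $g(r)\le mr^\alpha$ for $r>1$. Then for $x\ge1$
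\[
H^+(g,xm)\ge m\int_1^\infty(x-r^\alpha)_+\frac{dr}r=\frac m\alpha\,h(x).
\]
Thus the upper tail bound in (\ref{Classical}) needs only that the mean grow at most linearly with the
sampling rate.
\end{exmpl}

Example~\ref{ex:Power} does not use the convexity of $D$. For a subadditive function, however, we know
only that $g(r)\le m\lceil r\rceil$, and the integral of $(x-\lceil r\rceil)_+/r$ is strictly smaller
than $h(x)$ for all $x>1$. A convex function cannot follow this staircase, and that is what restores
the Poisson exponent.

\section{Subadditive functions and the Bennett-Orlicz norm}
\label{sec:sub}

We return to the general setting of Section~\ref{sec:intro}, with $\theta$ subadditive of order $q$ and
$m>0$. Put
\[
k\equiv q-1,\qquad\kappa\equiv\frac q{q-1},\qquad
\rho(\lambda)\equiv\frac{e^\lambda-1}\lambda=\int_0^1e^{\lambda u}du .
\]
The function $\rho$ increases from $0$ to $\infty$. Define $\lambda_-<0<\lambda_+$ by
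$\rho(\lambda_-)=1/\kappa$ and $\rho(\lambda_+)=\kappa$, and let $x_\pm\equiv e^{\lambda_\pm}$. For $q=2$,
\[
\lambda_-=-1.5936\ldots,\quad x_-=0.2031\ldots,\qquad \lambda_+=1.2564\ldots,\quad x_+=3.5128\ldots .
\]
The function
\[
\Lambda_q(\lambda)\equiv\max\{e^\lambda-1,\ \kappa\lambda,\ \lambda/\kappa\}
\]
equals $e^\lambda-1$ outside $(\lambda_-,\lambda_+)$. Its Legendre transform is
\[
\Lambda_q^*(x)=\left\{\begin{array}{ll}
h(x),&0\le x\le x_-,\\
\lambda_-(x-1/\kappa),&x_-\le x\le1/\kappa,\\
0,&1/\kappa\le x\le\kappa,\\
\lambda_+(x-\kappa),&\kappa\le x\le x_+,\\
h(x),&x\ge x_+ .
\end{array}\right.
\]

\begin{thm}
\label{thm:Main}
If $\theta$ is subadditive of order $q$, then
\begin{equation}
\log Ee^{\lambda Z}\le m\Lambda_q(\lambda)\qquad\mbox{for all }\lambda\in\RR .
\label{Main}
\end{equation}
Consequently $P(Z\ge xm)\le e^{-m\Lambda_q^*(x)}$ for $x\ge1$, and $P(Z\le xm)\le e^{-m\Lambda_q^*(x)}$
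for $0\le x\le1$.
\end{thm}

In a general product space the sampling rate cannot be raised, so we work with thinnings instead. For
$0<\eps\le1$ let $I_\eps$ contain each index independently with probability $\eps$, and put
\[
T_\eps\theta(x)\equiv E\theta(x_{I_\eps}),\qquad m_\eps\equiv ET_\eps\theta(X),
\]
where $X\equiv(X_1,\ldots,X_n)$. Also let $R_+\equiv\{j/k:j=k,k+1,\ldots\}$ and
$R_-\equiv\{1/r:r\in R_+\}$. Subadditivity enters only through the first of the next two lemmas.

\begin{lem}
\label{lem:Thin}
If $\eps\in R_-$, then $T_\eps\theta(x)\ge\eps\,\theta(x_{[n]})$ for all $x$.
\end{lem}

\begin{pf}
Let $\eps=k/j$ and $f(a)\equiv T_{a/j}\theta(x)$. We show by induction that $f(a)\le af(k)/k$ for the
integers $k\le a\le j$; the case $a=j$ is the claim. Give the indices independent uniform colors in
$[j]$. For $a>k$, split the colors $1,\ldots,a$ into $q$ nonempty groups of sizes $s_1,\ldots,s_q$.
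Apply (\ref{Sub}) with $I$ the set of indices of color at most $a$, and $I_l$ the set of those with
color in the $l$th group. Since $k\le a-s_l<a$, taking expectations yields
\[
kf(a)\le\sum_{l=1}^qf(a-s_l)\le\frac{qa-a}k\,f(k)=af(k).
\]
\end{pf}

\begin{lem}
\label{lem:Rep}
For all $\eps,\gamma\in(0,1]$, the variable $\eps^{-1}\{T_\eps\theta(X)-m_\gamma\}$ is a
$(\gamma/\eps)$-compensated sum.
\end{lem}

\begin{pf}
Let $U_1,\ldots,U_n$ be uniform on $[0,1]$, independent of each other and of $X$. Put
\[
I(i)\equiv\{j\le i:U_j\le\eps\}\cup\{j>i:U_j\le\gamma\},\qquad V_i\equiv E\{\theta(X_{I(i)})\,|\,\FF_i\}.
\]
Then $V_0=m_\gamma$ and $V_n=T_\eps\theta(X)$. With
$J\equiv I(i)\setminus\{i\}=I(i-1)\setminus\{i\}$, let
\[
B_i\equiv E\{\theta(X_J)\,|\,\FF_i\},\qquad
\phi_i\equiv E\{\theta(X_{J\cup\{i\}})-\theta(X_J)\,|\,\FF_i\}\in[0,1].
\]
By independence $B_i$ is $\FF_{i-1}$-measurable, $V_i=B_i+\eps\phi_i$, and
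$V_{i-1}=B_i+\gamma\overline\phi_i$. Sum the differences.
\end{pf}

We shall combine two compensated sums. Let $\lambda\ne0$, and suppose that $r\equiv\rho(\lambda)$ lies
strictly between two positive numbers $r_1$ and $r_2$. The {\sl weights}
\[
c_1\equiv\lambda\,\frac{r_2-r}{r_2-r_1},\qquad c_2\equiv\lambda\,\frac{r-r_1}{r_2-r_1}
\]
have the sign of $\lambda$, and
\begin{equation}
c_1+c_2=\lambda,\qquad c_1r_1+c_2r_2=e^\lambda-1 .
\label{Weights}
\end{equation}
We call $(r_1,r_2)$ {\sl admissible} for $\lambda$ if moreover $e^{c_l}-1<c_lr_l$ for $l=1,2$. In view
of (\ref{Weights}), an admissible pair satisfies (\ref{Corners}). The admissible pairs that we need
are constructed in Appendix 1.
\medskip

\begin{pf}[Proof of Theorem~\ref{thm:Main}]
For $\lambda\ge0$ we prove the stronger inequality
\begin{equation}
\log Ee^{\lambda Z}\le\frac{m_\gamma}\gamma\,\Lambda_q(\lambda)\qquad\mbox{for every }\gamma\in(0,1].
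\label{MainGamma}
\end{equation}
Write $\mu\equiv m_\gamma/\gamma$. Suppose first that $\lambda>\lambda_+$ and
$\rho(\lambda)\notin\gamma R_+$. By Lemma~\ref{lem:Pairs} there is an admissible pair
$r_l=\gamma/\eps_l$ with $\eps_l\in R_-$. Lemmas~\ref{lem:Thin} and~\ref{lem:Rep} give
$r_l$-compensated sums $S_l$ with
\begin{equation}
Z\le\eps_l^{-1}T_{\eps_l}\theta(X)=r_l\mu+S_l,\qquad l=1,2 .
\label{RepUp}
\end{equation}
Multiply by $c_l>0$ and add. By (\ref{Weights}), $\lambda Z\le(e^\lambda-1)\mu+c_1S_1+c_2S_2$, so
Lemma~\ref{lem:Exp} gives (\ref{MainGamma}). By continuity (\ref{MainGamma}) holds for all
$\lambda\ge\lambda_+$.

For $\lambda<\lambda_-$, Lemma~\ref{lem:Pairs} gives an admissible pair in $R_-$. By
Lemma~\ref{lem:Rep} with $\eps=1$ and $\gamma=r_l$, followed by Lemma~\ref{lem:Thin},
\begin{equation}
Z=m_{r_l}+S_l\ge r_lm+S_l,\qquad l=1,2 .
\label{RepLow}
\end{equation}
Multiplying by $c_l<0$ and adding, we obtain (\ref{Main}) in the same way, and by continuity also at
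$\lambda_-$.

Finally, $\log Ee^{\lambda Z}$ is convex and vanishes at $0$, while $\Lambda_q$ is linear on
$[\lambda_-,0]$ and on $[0,\lambda_+]$. This covers the remaining $\lambda$. The tail bounds follow from
Markov's inequality.
\end{pf}

We now show that no part of $\Lambda_q$ or $\Lambda_q^*$ can be improved.

\begin{thm}
\label{thm:Sharp}
Let the suprema below range over all samples and all $\theta$ that are subadditive of order $q$.\\
(i) For every $\lambda\in\RR$, \ $\sup\,(EZ)^{-1}\log Ee^{\lambda Z}=\Lambda_q(\lambda)$.\\
(ii) As $m\to\infty$,
\begin{eqnarray*}
m^{-1}\log\sup\{P(Z\ge xm):EZ\le m\}&\to&-\Lambda_q^*(x),\qquad x>1,\\
m^{-1}\log\sup\{P(Z\le xm):EZ\ge m\}&\to&-\Lambda_q^*(x),\qquad 0\le x<1 .
\end{eqnarray*}
Both statements remain true if only set functions of i.i.d.\ uniform samples are allowed.
\end{thm}

\begin{pf}
We add a Poisson count to a step function of the kind used by \citet{Vo10}, Section 4. For $b\ge0$ and
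$t_0\ge kb$ let
\[
f(t)\equiv\min\{t,kb\}+d(t),\qquad d(t)\equiv\min\{(t-t_0)_+,b\}.
\]
Both functions are nondecreasing and $1$-Lipschitz on $[0,\infty)$. Let $t=t_1+\cdots+t_q$ with
$t_l\ge0$. Since $qd(t)\le f(t)\le t$, there are numbers $w_l$ with $\min\{t_l,d(t)\}\le w_l\le t_l$ and
$\sum_lw_l=f(t)$. For $B\subset[q]$ and $s\equiv\sum_{l\in B}t_l$, the sum $\sum_{l\in B}w_l$ is at most
$s$. It is also at most $f(t)-\min\{t-s,d(t)\}\le kb+d(s)$. Therefore
\begin{equation}
\sum_{l\in B}w_l\le f\Big(\sum_{l\in B}t_l\Big)\qquad\mbox{for all }B\subset[q].
\label{Prices}
\end{equation}
In particular $f(t)-f(t-t_l)\le w_l$. Summing over $l$, we see that $C\mapsto f(|C|)$ satisfies
(\ref{Sub}) for partitions, and then by monotonicity for all disjoint families.

Let the $X_i$ be uniform on $[0,1]$, and fix $\mu\ge0$ and $\delta\in(0,1)$. For large $n$ put
\[
\theta(C)\equiv|C\cap[0,\mu/n)|+f(|C\cap(1/2,1]|),\qquad t_0\equiv(n+u\sqrt n)/2,
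\]
where $u$ is the upper $\delta$-quantile of the standard normal law. This $\theta$ is subadditive of
order $q$. Conditioning on the first count and applying the central limit theorem to the second, we
find that as $n\to\infty$ the variable $Z$ converges in law to
\[
Z_\infty\equiv N_\mu+b(k+\zeta).
\]
Here $N_\mu\sim\mbox{Poisson}(\mu)$ and $\zeta\sim\mbox{Bernoulli}(\delta)$ are independent. The means
and Laplace transforms converge too, since $f$ is bounded.

(i) The choice $b=0$ gives the value $e^\lambda-1$. With $\mu=0$ and $b\to\infty$, the choice
$\delta=1/b$ gives at least $\kappa\lambda$ in the limit, and $\delta=1-1/b$ gives at least
$\lambda/\kappa$.

(ii) The upper bounds follow from (\ref{Main}), because $\Lambda_q(\lambda)$ has the sign of $\lambda$.
Let $x>1$ and $x'>\max\{x,\kappa\}$. With $y\equiv\max\{x',x_+\}$ there is an $\alpha\in(0,1]$ such that
\[
x'=\alpha y+(1-\alpha)\kappa,\qquad\Lambda_q^*(x')=\alpha h(y).
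\]
Take $m'=m-2$, $\mu=\alpha m'$, $kb=(1-\alpha)m'$ and $\delta=1/m'$. Then $EZ_\infty<m$. On the event
$\{\zeta=1,\ N_\mu\ge y\mu\}$ we have $Z_\infty\ge x'm'>xm$ for large $m$, and this event has probability
$\exp(-m\Lambda_q^*(x')-o(m))$. As both inequalities are strict, this probability is a lower bound for
the supremum over finite samples. Let $x'\downarrow\max\{x,\kappa\}$.

For $0<x<1$ take $0<x'<\min\{x,1/\kappa\}$ and $y\equiv\min\{x',x_-\}$, and write
$x'=\alpha y+(1-\alpha)/\kappa$. Argue in the same way with $m'=m+2$, $\mu=\alpha m'$,
$qb=(1-\alpha)m'$, $\delta=1-1/m'$ and the event $\{\zeta=0,\ N_\mu\le y\mu\}$. For $x=0$ use $b=0$ and
$\mu=m$, for which $P(Z=0)\to e^{-m}$.
\end{pf}

\begin{cor}
\label{cor:K}
The smallest constant for which Proposition~\ref{prop:Tal} holds is $K=2+1/\lambda_+=2.7959\ldots$,
where $\lambda_+$ is the positive root of $e^\lambda=1+2\lambda$.
\end{cor}

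\begin{pf}
For this $K$, both $\Lambda_2^*(x)$ and $(x/K)\log(ex/K)$ equal $1$ at $x=K$. For $x\ge K$ their
derivatives are $\max\{\lambda_+,\log x\}$ and $\{2+\log(x/K)\}/K$. The second is at most $\log x$,
because $K>e$. So (\ref{Tal}) follows from Theorem~\ref{thm:Main}. Conversely, if (\ref{Tal}) holds with
a constant $K'$, then $P(Z\ge K'm)\le e^{-m}$ whenever $EZ\le m$. Theorem~\ref{thm:Sharp} then gives
$\Lambda_2^*(\max\{K',2\})\ge1$, that is, $K'\ge K$.
\end{pf}

For the upper tail, knowledge of any quantile can replace knowledge of the mean.

\begin{cor}
\label{cor:Quantile}
Let $a,s>0$ and suppose that $P(Z\le a)\ge e^{-s}$. Then (\ref{Main}) for $\lambda\ge0$, and the upper
tail bound of Theorem~\ref{thm:Main}, hold with $m$ replaced by $a+\sqrt{2as}+s$.
\end{cor}

\begin{pf}
Let $\beta\equiv\sqrt{2s/a}$ and $\gamma\equiv\rho(-\beta)$. By Lemma~\ref{lem:Rep}, $Z-m_\gamma$ is a
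$\gamma$-compensated sum. Lemma~\ref{lem:Exp} with $L=1$ and $c_1=-\beta$ gives
$e^{-\beta a-s}\le Ee^{-\beta Z}\le e^{-\beta m_\gamma}$. Since $e^\beta\ge1+\beta+\beta^2/2$,
\[
\frac{m_\gamma}\gamma\le\frac{a(\beta+\beta^2/2)}{1-e^{-\beta}}\le a(1+\beta+\beta^2/2)=a+\sqrt{2as}+s .
\]
Now apply (\ref{MainGamma}).
\end{pf}

The Bennett-Orlicz norm of \citet{We17} is the Orlicz norm of
$\Psi_2(x;L)\equiv\exp(2L^{-2}h_2(Lx))-1$. Lemma 3.2 of that paper states that if
$P(|Y|>t)\le2\exp(-2L^{-2}h_2(Lt/\tau))$ for all $t>0$, then
$\|Y\|_{\Psi_2(\cdot;\sqrt3L)}\le\sqrt3\tau$. The bound in (i) below is the one obtained there for a
centered Poisson$(m)$ variable.

\begin{cor}
\label{cor:Orlicz}
(i) The distance $\Delta$ from $Z$ to the interval $[m/\kappa,\kappa m]$ satisfies
\[
\|\Delta\|_{\Psi_2(\cdot;\sqrt{6/m})}\le\sqrt{6m}.
\]
(ii) Let $Z_1,\ldots,Z_N$ be variables as in Theorem~\ref{thm:Main}, with means at most $m$ and with any
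joint law. Let $h^{-1}$ be the inverse of $h$ on $[1,\infty)$. Then
\[
E\max_{1\le j\le N}Z_j\le\left\{\begin{array}{ll}
\kappa m+\lambda_+^{-1}\log N,&\log N\le mh(x_+),\\
m\,h^{-1}(m^{-1}\log N),&\log N\ge mh(x_+).
\end{array}\right.
\]
\end{cor}

\begin{pf}
(i) For $\lambda\ge0$, both $\Lambda_q(\lambda)-\kappa\lambda$ and $\Lambda_q(-\lambda)+\lambda/\kappa$
are at most $e^\lambda-1-\lambda$. Hence $P(\Delta>t)\le2e^{-mh_2(t/m)}$. Take $L=\sqrt{2/m}$ and
$\tau=\sqrt{2m}$.

(ii) By Jensen's inequality, $\lambda E\max_jZ_j\le\log N+m\Lambda_q(\lambda)$ for $\lambda>0$. Take
$\lambda=\lambda_+$ in the first case and $e^\lambda=h^{-1}(m^{-1}\log N)$ in the second.
\end{pf}

\section{Poisson probabilities and the missing factor}
\label{sec:Poisson}

Exponential bounds typically miss a polynomial factor. For sums and martingales this factor was
restored by \citet{Ta95b} and \citet{Bk04}. We now restore it for subadditive functions, in both of the
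ranges where the exponent is $h$.

\begin{thm}
\label{thm:Poisson}
Let $0<x_0<x_-$ and $x_1>x_+$. There is a constant $C$, depending only on $q$, $x_0$ and $x_1$, such
that for every $\theta$ that is subadditive of order $q$,
\begin{eqnarray*}
P(Z\ge z)&\le&C(1+z)^{-1/2}e^{-mh(z/m)},\qquad z\ge x_1m,\\
P(Z\le z)&\le&C(1+z)^{-1/2}e^{-mh(z/m)},\qquad 0\le z\le x_0m .
\end{eqnarray*}
For integer $z$ the right side is at most $eC\,P(N_m=z)$, where $N_m\sim\mbox{\rm Poisson}(m)$.
\end{thm}

Since $N_m$ is a limit of binomial variables with mean $m$, this determines the largest possible tail
probabilities at these integers up to a constant factor, uniformly in $m$ and $z$.
\medskip

\begin{pf}
The last statement follows from $z!\le e\sqrt z\,(z/e)^z$ for $z\ge1$, and the case $z=0$ is contained in
Theorem~\ref{thm:Main}. Let $x\equiv z/m>0$ and $\lambda\equiv\log x$. Take $r_1,r_2$, their weights
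$c=(c_1,c_2)$, and the constants $\delta,M$ from Lemma~\ref{lem:Uniform}. The idea is to multiply the
exponential used in Theorem~\ref{thm:Main} by a smoothed Green function of the Poisson process.

{\sl Step 1: the test function.} For $\xi\in\RR^2$ define the linear forms
\[
a(\xi)\equiv\frac{r_2\xi_1-r_1\xi_2}{r_2-r_1},\qquad t(\xi)\equiv x\,\frac{\xi_1-\xi_2}{r_2-r_1}.
\]
The map $\xi\mapsto(a(\xi),t(\xi))$ sends $(1,1)$ to $(1,0)$ and $(r_1,r_2)$ to $(0,-x)$. By
(\ref{Uniform}), $|a(\xi)|+|t(\xi)|\le M(|\xi_1|+|\xi_2|)$. Let $\eta\equiv\delta/M$ and
$w(s)\equiv1/\cosh(\eta s)$, and let $(N_s)_{s\ge0}$ be a Poisson process of rate one. Put
\[
G(a,t)\equiv\int_0^\infty Ew(a+N_s-z)\,w(t+s-z)\,ds,\qquad
F(\xi)\equiv e^{c\cdot\xi}\,G(a(\xi),t(\xi)).
\]
These functions are positive and smooth. For bounded $f$ we have
$\frac d{ds}Ef(N_s)=E\{f(N_s+1)-f(N_s)\}$. Integrating the $s$-derivative of the integrand of $G$
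therefore gives
\begin{equation}
G(a+1,t)-G(a,t)+\partial_tG(a,t)=-w(a-z)\,w(t-z)\le0 .
\label{Green}
\end{equation}

{\sl Step 2: two properties of $F$.} The function $F$ is a positive mixture of functions $e^{\psi}$,
where $\psi(\xi)=c\cdot\xi+\log w(a(\xi)+a_0)+\log w(t(\xi)+t_0)$ for constants $a_0,t_0$. Let
$d\in[0,\infty)^2$ and $|d|\equiv d_1+d_2$. From $|(\log w)'|\le\eta$ and $(\log w)''\ge-\eta^2$ we get
\begin{equation}
|\partial_d\psi-c\cdot d|\le\delta|d|,\qquad\partial_d^2\psi\ge-\delta^2|d|^2 .
\label{PsiBounds}
\end{equation}
The $c_l$ have the same sign and $|c_l|\ge2\delta$, so $|\partial_d\psi|\ge\delta|d|$. Hence
$\partial_d^2e^\psi\ge0$. Thus $F$ is convex along every line with direction in $[0,\infty)^2$.

The second property is
\begin{equation}
F(\xi+y)\le F(\xi)+r_1y_1\,\partial_1F(\xi)+r_2y_2\,\partial_2F(\xi),\qquad y\in[0,1]^2 .
\label{Super}
\end{equation}
The left side is convex in each $y_l$ separately, so it is enough to check the vertices. For $y=0$
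there is equality. If $y$ is the $l$th coordinate vector, then (\ref{PsiBounds}) gives
$F(\xi+y)\le e^{c_l+\delta}F(\xi)$ and $\partial_lF\ge(c_l-\delta)F$, and (\ref{Uniform}) applies. If
$y=(1,1)$, then by (\ref{Weights}) the left side is $e^{c\cdot\xi}xG(a+1,t)$, and the right side is
$e^{c\cdot\xi}\{xG(a,t)-x\partial_tG(a,t)\}$. So this case is (\ref{Green}).

{\sl Step 3: a supermartingale.} Let $S_1,S_2$ be the compensated sums in (\ref{RepUp}) with $\gamma=1$
for the upper tail, or in (\ref{RepLow}) for the lower tail. Let $\xi^i\in\RR^2$ be the vector of their
$i$th partial sums. Put $d\equiv(r_1\overline\phi_{1,i},r_2\overline\phi_{2,i})$ and
$\xi'\equiv\xi^{i-1}-d$. Both are $\FF_{i-1}$-measurable, and $\xi^i=\xi'+(\phi_{1,i},\phi_{2,i})$. By
(\ref{Super}) and convexity in the direction $d$,
\[
E\{F(\xi^i)\,|\,\FF_{i-1}\}\le F(\xi')+\partial_dF(\xi')\le F(\xi'+d)=F(\xi^{i-1}).
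\]
Therefore $EF(S_1,S_2)\le F(0)=G(0,0)$.

{\sl Step 4: conclusion.} Let $\xi^*_l\equiv z-r_lm$. For the upper tail, $Z\ge z$ implies
$S_l\ge\xi_l^*$ for $l=1,2$, and $F$ increases in each coordinate by (\ref{PsiBounds}). For the lower
tail, $Z\le z$ implies $S_l\le\xi^*_l$, and $F$ decreases in each coordinate. In both cases the
probability is at most $G(0,0)/F(\xi^*)$.

Now $a(\xi^*)=t(\xi^*)=z$ and $c\cdot\xi^*=\lambda z-(x-1)m=mh(x)$. Also
\[
G(z,z)\ge\int_0^\infty P(N_s=0)\,w(s)\,ds\ge\frac1{1+\eta}.
\]
On the other hand, $\max_jP(N_s=j)$ is at most a universal constant times $(1+s)^{-1/2}$, and
$\sum_jw(j-z)$ is bounded in terms of $\eta$ alone. Since $1+z\le(1+s)(1+|s-z|)$,
\[
G(0,0)\le C_\eta\int_0^\infty\frac{w(s-z)}{\sqrt{1+s}}\,ds
\le\frac{C_\eta}{\sqrt{1+z}}\int_{-\infty}^\infty\sqrt{1+|u|}\;w(u)\,du .
\]
As $\eta$ depends only on $q$, $x_0$ and $x_1$, the theorem follows.
\end{pf}

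\section{Bennett's inequality under negative correlation}
\label{sec:neg}

Let $\theta$ be a function on the subsets of $[n]$ that is subadditive of order $q$. Let $X$ contain
each $i$ independently with probability $p_i\in(0,1)$, and let $m\equiv E\theta(X)>0$. A random set $Y$,
or its law, is called {\sl $p$-spread} if
\begin{equation}
P(I\subset Y)\le p^I\equiv\prod_{i\in I}p_i\qquad\mbox{for all }I\subset[n].
\label{Spread}
\end{equation}
Samples drawn without replacement, and all negatively associated sets, satisfy (\ref{Spread}) with
$p_i=P(i\in Y)$. For sums, (\ref{Spread}) is enough for the upper tail bound in (\ref{Classical}); see
\citet{PS97}. We extend this to subadditive functions, at the price of a shift.

\begin{thm}
\label{thm:Neg}
If $Y$ is $p$-spread, then $\log Ee^{\lambda\theta(Y)}\le m(e^\lambda-1+\kappa\lambda)$ for all
$\lambda\ge0$. Consequently
\[
P\big(\theta(Y)\ge(1+\kappa)m+t\big)\le e^{-mh_2(t/m)}\qquad\mbox{for all }t\ge0 .
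\]
\end{thm}

Thus $\theta(Y)-3m$ obeys the upper tail bound of a centered Poisson$(m)$ variable when $\theta$ is
subadditive, and $\theta(Y)-2m$ does so when $\theta$ is fractionally subadditive. The Poisson example
shows that the factor $m$ multiplying $e^\lambda$ cannot be reduced, whatever the shift.

Condition (\ref{Spread}) gives no useful control of conditional probabilities, so compensated sums are
not available. Instead we use the fact that an extremal law stays spread when it is tilted.
\medskip

\begin{pf}
The $p$-spread laws form a compact set. Let
$L(\lambda)\equiv\max_\nu\log\int e^{\lambda\theta}d\nu$, the maximum being over this set. Then $L$ is
finite and convex, and $L(0)=0$. Fix $\lambda>0$ at which $L$ is differentiable, let $\nu$ attain the
maximum, and define the probability measure $dQ\equiv e^{\lambda\theta-L(\lambda)}d\nu$. The function
$u\mapsto\log\int e^{u\theta}d\nu$ lies below $L$ and touches it at $\lambda$. Hence
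$L'(\lambda)=\int\theta\,dQ$.

For $I\subset[n]$ define a measure $\nu_I$ on the subsets of $[n]$ by
\[
\nu_I({\cal B})\equiv\nu\{C:\ I\subset C,\ C\setminus I\in{\cal B}\}/p^I .
\]
By (\ref{Spread}) its total mass is at most $1$, and $\nu_I\{C:J\subset C\}\le p^J$ for every $J$. Placing
the missing mass at the empty set gives a $p$-spread law. So
$\int e^{\lambda\theta}d\nu_I\le e^{L(\lambda)}$. Since $\theta(C)\le\theta(C\setminus I)+|I|$, it follows
that
\[
Q\{C:I\subset C\}\le e^{\lambda|I|-L(\lambda)}\,p^I\int e^{\lambda\theta}d\nu_I\le e^{\lambda|I|}p^I .
\]

Let $\eps\equiv k/\lceil k(1+e^\lambda)\rceil$. Then $\eps\in R_-$ and $\eps\le1/(1+e^\lambda)$. By
Lemma~\ref{lem:Thin}, and then Lemma~\ref{lem:Dom} with $s=e^\lambda$,
\[
L'(\lambda)=\int\theta\,dQ\le\eps^{-1}\int T_\eps\theta\,dQ\le\eps^{-1}m\le(e^\lambda+\kappa)m .
\]
Integrate over $\lambda$ and apply Markov's inequality.
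\end{pf}

\section{Comparisons with earlier inequalities}
\label{sec:comp}

{\bf 1.} Theorem 3.1.1 of \citet{Ta95a} gives, for subadditive $\theta$ and integers $j\ge2$,
\begin{equation}
P(Z\ge ja+t)\le j^{-t}\,P(Z\le a)^{-j};
\label{Sch}
\end{equation}
see also \citet{Sc03} and \citet{Vo10}. When $a$ is a large median, the resulting exponent at level
$xa$, per unit of $a$, is $\max_j(x-j)\log j$. This falls short of $h(x)$ by about $x\log\log x$ for
large $x$. Corollary~\ref{cor:Quantile} gives $\Lambda_2^*(x)$.

The closest earlier result is the refinement in Section 3.2 of \citet{Ta95a}; see also \citet{De97}. It
replaces the right side of (\ref{Sch}) by $y^{-t}P(Z\le a)^{-j\alpha}$, where $\alpha>1$ and $y>1$
solves $y+j\alpha y^{-1/\alpha}=1+j\alpha$. As $\alpha\to\infty$ this equation becomes $\rho(\log y)=j$.
In the limit of large medians one can therefore extract from it the exponent
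$\max_j(x-j)\rho^{-1}(j)$. This is the polygon formed by the tangents to $h$ through the points $(j,0)$.
It agrees with $\Lambda_2^*$ on $[2,x_+]$, but beyond $x_+$ it meets $h$ only at isolated points. That
argument uses one value of $j$ at a time. Using two at once is what yields the exact inequality
(\ref{Main}), and the second coordinate is also what produces the factor $(1+z)^{-1/2}$ in
Theorem~\ref{thm:Poisson}.
\smallskip

\noindent
{\bf 2.} For $q$-partitioning functions, \citet{BW23} obtain exponential decay starting from
$1+1/\log_2q$ times the median. They also give a second bound, based on self-bounding functions, whose
constants grow with $n/q$, and they remark that neither approach is tight at both ends of the scale.
Theorem~\ref{thm:Main} and Corollary~\ref{cor:Quantile} move the threshold to $1+1/(q-1)$. Inequality
(\ref{Prices}) is their dual definition of the $q$-partitioning property, so $\Lambda_q^*$ is the exact
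exponent under that property too. As $q\to\infty$, (\ref{Main}) becomes the inequality of \citet{BLM00}
for fractionally subadditive functions.
\smallskip

\noindent
{\bf 3.} The weaker form of Theorem~\ref{thm:Monotone}(i) in which $D$ is simply $(z-g)_+$ can be derived
from the standard fact that tilting by $e^{\lambda\theta}$ multiplies conditional inclusion
probabilities by at most $e^\lambda$. What we add is the convex majorant, which makes the bound optimal
for every growth constraint.
\smallskip

\noindent
{\bf 4.} \citet{DLLSV23} prove lower tail bounds for submodular functions under a condition stronger
than (\ref{Spread}). For equal $p_i$, \citet{Li26}, Theorem 1.19, shows that a $p$-spread set can be
covered by two coupled copies of $X$. This gives $P(\theta(Y)\ge z)\le2P(\theta(X)\ge z/2)$, which loses
a factor $2$ in the exponent for large $z$. Theorem~\ref{thm:Neg} avoids that loss.
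\smallskip

\noindent
{\bf 5.} Two questions remain open. Between $x_-$ and $x_+$ we have found the exponent but not the
polynomial factor. We also do not know the best shift in Theorem~\ref{thm:Neg}; for $q=2$ it lies
between $2m$ and $3m$.

\section{Appendix 1: The function $\rho$; admissible pairs}
\label{sec:App1}

The breakpoints $x_\pm$ solve $x-1=\kappa^{\pm1}\log x$. In terms of the two real branches of Lambert's
function,
\[
x_+=-\kappa\,W_{-1}(-\kappa^{-1}e^{-1/\kappa}),\qquad x_-=-\kappa^{-1}W_0(-\kappa e^{-\kappa}).
\]
We need two facts about $\rho$. First, $\rho$ is strictly convex, by its integral representation.
Second, $1/\rho$ is strictly convex, because $1/\rho(2u)=u\coth u-u$ and
$(u\coth u)''=2(u\coth u-1)/\sinh^2u>0$.

\begin{lem}
\label{lem:Pairs}
Let $r\equiv\rho(\lambda)$.\\
(i) If $\lambda>\lambda_+$, then $R_+$ contains an admissible pair. So does $\gamma R_+$, for every
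$\gamma\in(0,1]$ such that $r\notin\gamma R_+$.\\
(ii) If $\lambda<\lambda_-$, then $R_-$ contains an admissible pair.
\end{lem}

\begin{pf}
In both parts write $\beta\equiv c_2/\lambda=(r-r_1)/(r_2-r_1)\in(0,1)$, so that
$c_1=(1-\beta)\lambda$.

(i) Here $r>1+1/k$. Let $r_1<r<r_2$ be the nearest points of the grid strictly on each side of $r$. If
$r$ is not on the grid, then $r_2-r_1\le1/k$. If $\gamma=1$ and $r\in R_+$, then $r_2-r_1=2/k$ and
$r\ge1+2/k$. In both cases $r_2-r_1\le r-1$, that is, $\beta(r-1)\ge r-r_1$. By strict convexity of
$\rho$, and since $\rho(0)=1$,
\[
\rho(c_1)<r-\beta(r-1)\le r_1 .
\]
Also $\rho(c_2)<\rho(\lambda)<r_2$. Multiplying by $c_l>0$ gives $e^{c_l}-1<c_lr_l$.

(ii) Here $r<k/(k+1)$. Let $r_2<r<r_1$ be the nearest points of $R_-$ strictly on each side of $r$. If
$r\notin R_-$, then $r_2/r_1\ge k/(k+1)>r$. If $r=k/j$, then $j\ge k+2$ and
$r_2/r_1=(j-1)/(j+1)\ge(j-2)/j\ge r$. In both cases $r_1-r_2\le r_1(1-r)$, that is,
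$\beta(1/r-1)\ge1/r-1/r_1$. By strict convexity of $1/\rho$,
\[
\frac1{\rho(c_1)}<\frac1r-\beta\Big(\frac1r-1\Big)\le\frac1{r_1}.
\]
Also $\rho(c_2)>\rho(\lambda)>r_2$. Thus $\rho(c_l)>r_l$ for $l=1,2$, and we multiply by $c_l<0$.
\end{pf}

\begin{lem}
\label{lem:Uniform}
Let $0<x_0<x_-$ and $x_1>x_+$. There are $\delta>0$ and $M<\infty$, depending only on $q$, $x_0$ and
$x_1$, with the following property. For every $x\ge x_1$ there is an admissible pair for
$\lambda=\log x$ in $R_+$, and for every $0<x\le x_0$ there is one in $R_-$, such that for $l=1,2$
\begin{equation}
|c_l|\ge2\delta,\qquad e^{c_l+\delta}-1\le r_l(c_l-\delta),\qquad\frac{r_l+x}{|r_2-r_1|}\le M .
\label{Uniform}
\end{equation}
\end{lem}

\begin{pf}
The conditions (\ref{Uniform}) persist when $\delta$ decreases and $M$ increases. For a fixed $x$, the
pair from Lemma~\ref{lem:Pairs} satisfies them strictly for some $\delta$ and $M$. By continuity the same
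pair and constants work in a neighborhood of $x$. By compactness it remains to treat $x\to\infty$ and
$x\to0$. In both cases $\delta=1/2$ and $M=6$ will do.

As $x\to\infty$ we have $r\equiv\rho(\lambda)\sim x/\lambda$. Take the integers $r_1=\lfloor r/2\rfloor$
and $r_2=\lfloor x/4\rfloor$. Then $c_2\to2$ and $c_1\sim\lambda$. For $l=1$ the two sides of the second
condition are asymptotic to $e^{-3/2}x$ and $x/2$. For $l=2$ its left side is bounded and its right side
tends to infinity. The ratio in the third condition is at most $5+o(1)$.

As $x\to0$ we have $r\sim1/|\lambda|$. Take reciprocals of integers with $r_1\sim3r/2$ and $r_2\sim r/2$.
Then $c_1\sim c_2\sim\lambda/2\to-\infty$. The left side of the second condition tends to $-1$, while its
right side tends to $-3/4$ or $-1/4$. The ratio in the third condition is at most $3/2+o(1)$.
\end{pf}

\section{Appendix 2: Thinning a spread set}
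\label{sec:App2}

That a thinned spread set is dominated by an independent set was conjectured by Talagrand. It was
proved by \citet{FW26}, who adapted the Fourier method of \citet{Li26}; a second moment form of that
method is due to \citet{PT26}. We include a short proof along these lines because we need unequal $p_i$
and an explicit constant. The set $X$ is as in Section~\ref{sec:neg}.

\begin{lem}
\label{lem:Dom}
Let $s>0$, and suppose that $P(I\subset Y)\le s^{|I|}p^I$ for all $I$. Let $0<\eps\le1/(1+s)$, and let
$Y_\eps$ keep each point of $Y$ independently with probability $\eps$. Then
$E\theta(Y_\eps)\le E\theta(X)$ for every increasing set function $\theta$.
\end{lem}

\begin{pf}
It suffices to show that $P(Y_\eps\in{\cal A})\ge\pi\equiv P(X\in{\cal A})$ for every nonempty decreasing
family ${\cal A}$. Write the multilinear extension of the indicator of ${\cal A}$ as
$F(y)=\sum_Ia_I\prod_{i\in I}(y_i-p_i)$. Then $a_\emptyset=\pi$, and by orthogonality
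$\sum_Ia_I^2\prod_{i\in I}p_i(1-p_i)=\pi$. Let $W\equiv F(y)$ at the random point
\[
y_i\equiv\left\{\begin{array}{ll}
1,&i\in Y_\eps,\\
p_i-(1-p_i)\,\eps/(1-\eps),&i\in Y\setminus Y_\eps,\\
p_i,&i\notin Y .
\end{array}\right.
\]
Given $Y$, the variables $y_i-p_i$ are independent and centered, with variances
$1\{i\in Y\}(1-p_i)^2\eps/(1-\eps)$. Hence $EW=\pi$. Since $s\eps/(1-\eps)\le1$,
\[
EW^2=\sum_Ia_I^2\,P(I\subset Y)\prod_{i\in I}\frac{\eps(1-p_i)^2}{1-\eps}
\le\sum_Ia_I^2\prod_{i\in I}p_i(1-p_i)=\pi .
\]
If $Y_\eps\notin{\cal A}$, then no superset of $Y_\eps$ lies in ${\cal A}$. By multilinearity $F$ then
vanishes at every point whose coordinates in $Y_\eps$ equal $1$, and so $W=0$. The Cauchy-Schwarz
inequality gives $P(Y_\eps\in{\cal A})\ge(EW)^2/EW^2\ge\pi$.
\end{pf}

\begin{thebibliography}{99}

\bibitem[Bangachev and Weinberg(2023)]{BW23}
Bangachev, K. and Weinberg, S.~M. (2023).
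$q$-partitioning valuations: exploring the space between subadditive and fractionally subadditive
valuations. arXiv:2304.01451.

\bibitem[Bennett(1962)]{Be62}
Bennett, G. (1962). Probability inequalities for the sum of independent random variables.
{\em J. Amer. Statist. Assoc.}, {\bf 57}, 33--45.

\bibitem[Bentkus(2004)]{Bk04}
Bentkus, V. (2004). On Hoeffding's inequalities. {\em Ann. Probab.}, {\bf 32}, 1650--1673.

\bibitem[Boucheron {\em et~al.}(2000)]{BLM00}
Boucheron, S., Lugosi, G., and Massart, P. (2000). A sharp concentration inequality with applications.
{\em Random Structures Algorithms}, {\bf 16}, 277--292.

\bibitem[Dembo(1997)]{De97}
Dembo, A. (1997). Information inequalities and concentration of measure.
{\em Ann. Probab.}, {\bf 25}, 927--939.

\bibitem[Duppala {\em et~al.}(2023)]{DLLSV23}
Duppala, S., Li, G.~Z., Luque, J., Srinivasan, A., and Valieva, R. (2023).
Concentration of submodular functions and read-$k$ families under negative dependence.
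arXiv:2309.05554.

\bibitem[Fang and Wang(2026)]{FW26}
Fang, X. and Wang, T. (2026). A note on a result of Chen Li: the thinning problem via the kernel method.
arXiv:2609.18458.

\bibitem[Freedman(1973)]{Fr73}
Freedman, D. (1973). Another note on the Borel-Cantelli lemma and the strong law, with the Poisson
approximation as a by-product. {\em Ann. Probab.}, {\bf 1}, 910--925.

\bibitem[Li(2026)]{Li26}
Li, C. (2026). On $p$-spread measures. arXiv:2609.08967.

\bibitem[Panconesi and Srinivasan(1997)]{PS97}
Panconesi, A. and Srinivasan, A. (1997). Randomized distributed edge coloring via an extension of the
Chernoff-Hoeffding bounds. {\em SIAM J. Comput.}, {\bf 26}, 350--368.

\bibitem[Park and Talagrand(2026)]{PT26}
Park, J. and Talagrand, M. (2026). AI's solution of Conjecture 9.1. arXiv:2609.33644.

\bibitem[Schechtman(2003)]{Sc03}
Schechtman, G. (2003). Concentration, results and applications. In {\em Handbook of the Geometry of
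Banach Spaces}, volume 2, pages 1603--1634. North-Holland, Amsterdam.

\bibitem[Talagrand(1989)]{Ta89}
Talagrand, M. (1989). Isoperimetry and integrability of the sum of independent Banach-space valued
random variables. {\em Ann. Probab.}, {\bf 17}, 1546--1570.

\bibitem[Talagrand(1994)]{Ta94}
Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes.
{\em Ann. Probab.}, {\bf 22}, 28--76.

\bibitem[Talagrand(1995a)]{Ta95a}
Talagrand, M. (1995a). Concentration of measure and isoperimetric inequalities in product spaces.
{\em Inst. Hautes \'Etudes Sci. Publ. Math.}, {\bf 81}, 73--205.

\bibitem[Talagrand(1995b)]{Ta95b}
Talagrand, M. (1995b). The missing factor in Hoeffding's inequalities.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 31}, 689--702.

\bibitem[Vondr\'ak(2010)]{Vo10}
Vondr\'ak, J. (2010). A note on concentration of submodular functions. arXiv:1005.2791.

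\bibitem[Wellner(2017)]{We17}
Wellner, J.~A. (2017). The Bennett-Orlicz norm. arXiv:1703.01721.

\end{thebibliography}

\end{document}
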